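# A SHARP RATE THRESHOLD FOR THE HYBRID SEMISMOOTH QUASI-NEWTON METHOD WITH BOUNDED INVERSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a theorem of Mannel and Rund on their hybrid semismooth quasi-Newton method in Banach spaces can be improved. Under semismoothness and differentiability assumptions, that theorem turns q-linear into q-superlinear convergence if the initial operator error is compact, the update parameters stay in a compact subset of $(0,2)$, and the Newton-type operators have uniformly bounded inverses. Let $(\omega_k)$ be nondecreasing and grow faster than $\log k$. We prove that q-linear convergence can be replaced by the error bound $O(\exp(-\omega_k))$ if and only if $\sum_k(\omega_k/k)^2=\infty$. In particular, r-linear convergence suffices, and so does the rate $\exp(-\sqrt k)$.

Sharpness holds already in $\mathbb R^6$. If the bound on the inverses is dropped, no rate suffices. We also exhibit a strongly convex quadratic program in three variables on which open sets of starting points and starting matrices lead to convergence at a polynomial rate, although the inverses are bounded.

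**Key words.** Semismooth Newton-type methods, Broyden's method, superlinear convergence, lower bounds, normal maps

**AMS subject classifications.** 47J25, 49M15, 65J15, 90C33, 90C53

## 1. Introduction.

Superlinear convergence of a quasi-Newton method is usually proved in two stages: one first obtains some preliminary rate and then shows that this rate improves by itself. In this paper we ask how slow the preliminary rate may be. We consider the hybrid method of Mannel and Rund [12] for

$$\text{(P)}\qquad H(q):=F(G(q))+\hat G(q)=0,$$

where $F$ is smooth and $G,\hat G$ are semismooth. The method takes Newton-type steps with $\tilde M_k=B_kM_k+\hat M_k$, where $M_k,\hat M_k$ are generalized differentials of $G,\hat G$ and $B_k$ is a Broyden approximation of $F'$.

Let $\bar q$ solve (P) and put $e_k:=\|q^k-\bar q\|$. Suppose that $B_0-F'(G(\bar q))$ is compact, but not necessarily small, and that the update parameters stay in a compact subset of $(0,2)$. By [12, Theorem 4.16], q-linear convergence is then q-superlinear if (a) the inverses $\tilde M_k^{-1}$ are uniformly bounded, or (b) the root is regular and the jumps $M_{k+1}-M_k$ obey a certain strict inequality. It is noted in [12, Remark 4.7] that the proof needs q-linear rather than r-linear convergence. In this setting, made precise in section 3, we obtain the following results.

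- Suppose that $e_k\to0$, and that $F$ is affine or $\sum_k e_k^{2\eta}<\infty$, where $\eta$ is the differentiability exponent of $F$. Under (a), the convergence is q-superlinear if and only if
$$\sum_{k\ge1}\Big(\frac{\log e_k}{k}\Big)^2=\infty. \tag{1.1}$$
Otherwise $e_k=\exp(-o(\sqrt k))$. Under (b), it is always q-superlinear (Theorem 4.3).
- The threshold (1.1) is sharp in $\mathbb R^6$. Without (a) and (b), every strictly decreasing null sequence is the error sequence for some problem in $\mathbb R^6$ (Theorem 5.1 and Corollaries 5.2 and 5.3).
- The slow alternative is robust. For one strongly convex quadratic program in $\mathbb R^3$ there are open sets of pairs $(q^0,B_0)$ for which (a) holds and $e_k$ has exact order $k^{-\gamma}$. The exponent $\gamma$ can be placed in any given open subinterval of $(0,\infty)$ (Theorem 5.4).

Thus the threshold is the same in $\mathbb R^6$ as in arbitrary Banach spaces, and it involves no quantitative form of compactness. All examples have a regular root and use the classical Broyden update.

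Let us relate these results to earlier work. For smooth equations in $\mathbb R^n$ with Lipschitz derivative and a regular root, summable errors already force Broyden's method to converge superlinearly; see [14, 10] for such arguments. Our examples show that this classical principle fails for the hybrid method. In infinite dimensions, testing the operator error with functionals goes back to Sachs [16], and collective compactness was used by Kelley and Sachs [8]; see also [5]. Lemma 4.1 is a variant of their arguments and of [12, Lemmas 4.10 and 4.11]. The new step is to track the vector $(B_k-F'(G(\bar q)))(G(q^k)-G(\bar q))$ and to use compactness a second time, so that finitely many functionals determine its size.

For nonsmooth problems, Han and Sun [6] prove local superlinear convergence of a quasi-Newton method for polyhedral normal maps, and Ouyang and Milzarek [15] treat a globalized normal map method with BFGS updates. The hybrid method is applied to optimal control in [13]. To our knowledge, the q-linear hypothesis in [12, Theorem 4.16] has not been weakened before. Known negative results concern other situations: Broyden's method at singular roots [11], the Barzilai–Borwein method [9], and nonsmooth BFGS [1]. As in [1], our open sets come from a periodic orbit in normalized variables. Here that orbit is neutral, which produces polynomial rates. The idea of prescribing an entire convergence curve is familiar from GMRES [4].

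Section 2 contains two elementary lemmas, and section 3 states the method and the assumptions. The dichotomy is proved in section 4, the examples are constructed in section 5, and section 6 concludes.

## 2. Preliminaries.

### 2.1. Notation.

All spaces are real, and $\mathbb R^n$ carries the Euclidean norm. We write $\overline{\mathbb B}$ for closed unit balls and identify Hilbert spaces with their duals. For positive sequences, $a_k\asymp b_k$ means that $a_k/b_k$ and $b_k/a_k$ are bounded. The projection onto the nonnegative orthant is denoted by $\Pi$.

A mapping $G$ that is continuous near $\bar q$ is *semismooth at $\bar q$* with respect to nonempty sets $\partial G(q)$ of bounded linear operators iff
$$\sup_{M\in\partial G(\bar q+h)}\|G(\bar q+h)-G(\bar q)-Mh\|=o(\|h\|)\qquad\text{as }h\to0.$$

### 2.2. Flat sequences.

The following sequences will describe the slow runs of the method.

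**Definition 2.1.** *A positive sequence $(t_k)_{k\ge0}$ is* flat *iff $\sum_k(t_{k+1}/t_k-1)^2<\infty$.*

**Lemma 2.2.**

*1) If $(t_k)$ is flat and $e_k\asymp t_k$, then $\log e_k=o(\sqrt k)$ and the series in (1.1) converges.*

*2) Let $(\omega_k)\subset[0,\infty)$ be nondecreasing with $\sum_k(\omega_k/k)^2<\infty$. Then there is a strictly decreasing flat sequence with $t_k\le\exp(-\omega_k-k^{1/3})$ for all $k\ge1$.*

*Proof.* Flatness means that $\alpha_j:=\log(t_{j-1}/t_j)$ is square summable.

**Proof of 1):** We have $|\log e_k|\le C+\sum_{j\le k}|\alpha_j|$. The Cauchy–Schwarz inequality yields $\limsup_k|\log e_k|/\sqrt k\le(\sum_{j>m}\alpha_j^2)^{1/2}$ for every $m$, which proves the first claim. The second follows from Hardy's inequality $\sum_k(\frac1k\sum_{j\le k}|\alpha_j|)^2\le4\sum_j\alpha_j^2$, cf. [7, Theorem 326].

**Proof of 2):** Take $t_0:=1$ and $\alpha_j:=2\omega_{2j}/j+j^{-2/3}$, which is square summable. There are at least $k/2$ indices $j$ with $k/2\le j\le k$, and each satisfies $2\omega_{2j}/j\ge2\omega_k/k$. Hence $\sum_{j\le k}\alpha_j\ge\omega_k+k^{1/3}$. ∎

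### 2.3. Steps between orthogonal rays.

In our examples the Broyden update reduces to the following projection.

**Lemma 2.3.** *Let $w,w'$ be orthonormal, let $n\perp w,w'$, and let*
$$a=R(\cos\psi\,w+\sin\psi\,w')+n,\qquad s=\sin\phi\,w'-\cos\phi\,w.$$
*Then $(I-ss^T)a=R\sin(\phi+\psi)(\cos\phi\,w'+\sin\phi\,w)+n$.*

*Proof.* The vectors $s$ and $\cos\phi\,w'+\sin\phi\,w$ form an orthonormal basis of $\operatorname{span}\{w,w'\}$. The scalar product of $a$ with the second one is $R\sin(\phi+\psi)$. ∎

## 3. Problem setting, algorithm, assumptions.

### 3.1. Problem setting and algorithm.

Let $Q,V$ be Banach spaces and $U$ a Hilbert space, and let $G:Q\to U$, $F:U\to V$ and $\hat G:Q\to V$. The method of [12] for (P) reads as follows.

**Algorithm 1.** Given $q^0\in Q$, $B_0\in\mathcal L(U,V)$ and $0<\sigma_{\min}\le\sigma_{\max}<2$, write $u^k:=G(q^k)$ and repeat for $k=0,1,\dots$:

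1. Stop if $H(q^k)=0$.
2. Select $M_k\in\partial G(q^k)$ and $\hat M_k\in\partial\hat G(q^k)$, and put $\tilde M_k:=B_kM_k+\hat M_k$.
3. Put $q^{k+1}:=q^k-\tilde M_k^{-1}H(q^k)$, $s_u^k:=u^{k+1}-u^k$ and $y^k:=F(u^{k+1})-F(u^k)$.
4. Select $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$. Put $B_{k+1}:=B_k+\sigma_k(y^k-B_ks_u^k)(s_u^k,\cdot)/\|s_u^k\|^2$ if $s_u^k\ne0$, and $B_{k+1}:=B_k$ otherwise.

A *run* is an execution of Algorithm 1 that does not stop and in which all $\tilde M_k$ are invertible.

### 3.2. Main assumptions and consequences.

Our assumption on the problem is [12, Assumption 3.1].

**Assumption 3.1.**

- $H(\bar q)=0$, and $G$ and $\hat G$ are semismooth at $\bar q$.
- The elements of $\partial G(q)$ are uniformly bounded for $q\ne\bar q$ near $\bar q$.
- With $\bar u:=G(\bar q)$, there are $F'(\bar u)\in\mathcal L(U,V)$ and $C_F,\eta>0$ such that for all $u,u'$ near $\bar u$
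$$\|F(u')-F(u)-F'(\bar u)(u'-u)\|\le C_F\|u'-u\|\max\{\|u-\bar u\|,\|u'-\bar u\|\}^\eta.$$

For a run we write
$$\bar s^k:=q^k-\bar q,\qquad e_k:=\|\bar s^k\|>0,\qquad E_k:=B_k-F'(\bar u),\qquad \bar M_k:=F'(\bar u)M_k+\hat M_k.$$

**Assumption 3.2.** Assumption 3.1 holds, and we are given a run with compact $E_0$ and $e_k\to0$. Moreover, $F$ is affine or $\sum_ke_k^{2\eta}<\infty$.

The two conditions of [12, Theorem 4.16] are as follows.

**(a)** $\tilde C:=\sup_k\|\tilde M_k^{-1}\|<\infty$.

**(b)** For all $q\ne\bar q$ near $\bar q$, every element of $\partial H(q):=F'(\bar u)\partial G(q)+\partial\hat G(q)$ has an inverse of norm at most $\bar C$, and
$$\limsup_{k\to\infty}\frac{\|E_k(M_k-M_{k+1})\bar s^{k+1}\|}{e_{k+1}}<\frac1{\bar C}.\tag{3.1}$$

We also use
$$\hat s^k:=\frac{s_u^k}{\|s_u^k\|},\qquad d^k:=\frac{y^k-F'(\bar u)s_u^k}{\|s_u^k\|},\qquad m^k:=E_k\hat s^k,\qquad r^k:=E_k(u^k-\bar u),$$
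with $\hat s^k:=0$ and $d^k:=0$ if $s_u^k=0$. The update becomes
$$E_{k+1}=E_k+\sigma_k(d^k-m^k)(\hat s^k,\cdot).\tag{3.2}$$
Under Assumption 3.2 there is $L>0$ such that
$$\|u^k-\bar u\|\le Le_k\quad\text{for all }k,\qquad\text{and}\qquad\sum_k\|d^k\|^2<\infty.\tag{3.3}$$
The first statement follows from the semismoothness of $G$ and the bound on $\partial G$. For the second, $d^k=0$ if $F$ is affine, and $\|d^k\|=O(e_k^\eta+e_{k+1}^\eta)$ in general.

## 4. Convergence analysis.

### 4.1. Preliminaries.

We first show that one compact set controls all operators $E_k$.

**Lemma 4.1.** *Let Assumption 3.2 hold. Then there is a compact set $\mathcal K\subset V$ with $E_k\overline{\mathbb B}\subset\mathcal K$ for all $k$. Moreover, $\sum_k\langle l,m^k\rangle^2<\infty$ for every $l\in V^*$, and $\|m^k\|\to0$.*

*Proof.* Let $\theta:=\max\{|1-\sigma_{\min}|,|1-\sigma_{\max}|\}<1$ and $c:=2/\sqrt{1-\theta}$. Fix $l\in V^*$ and put $\mu_k:=\langle l,m^k\rangle=(E_k^*l,\hat s^k)$ and $\delta_k:=\langle l,d^k\rangle$. By (3.2), $E_{k+1}^*l=E_k^*l+\sigma_k(\delta_k-\mu_k)\hat s^k$. Therefore
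$$\|E_{k+1}^*l\|^2=\|E_k^*l\|^2-\mu_k^2+\big((1-\sigma_k)\mu_k+\sigma_k\delta_k\big)^2.$$
Convexity of the square gives $(\theta|\mu_k|+2|\delta_k|)^2\le\theta\mu_k^2+c^2\delta_k^2$. Summation yields
$$\|E_k^*l\|^2+(1-\theta)\sum_{j<k}\mu_j^2\le\|E_0^*l\|^2+c^2\sum_{j\ge0}\delta_j^2=\|K^*l\|^2,\tag{4.1}$$
where $K:U\oplus\ell^2\to V$ is defined by $K(u,\xi):=E_0u+c\sum_j\xi_jd^j$. By (3.3), $K$ is a norm limit of compact operators. Hence the closure $\mathcal K$ of $K\overline{\mathbb B}$ is compact and convex.

For $u\in\overline{\mathbb B}$ and every $l$, (4.1) shows $\langle l,E_ku\rangle\le\|K^*l\|=\max_{v\in\mathcal K}\langle l,v\rangle$. The separation theorem gives $E_ku\in\mathcal K$. Finally, (4.1) implies $\sum_k\mu_k^2<\infty$. So $(m^k)$ is a weak null sequence in $\mathcal K$, and thus a null sequence. ∎

The next lemma shows that $r^k$ determines the next error and changes little from step to step.

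**Lemma 4.2.** *Let Assumption 3.2 hold, and let $|\cdot|_*$ be any seminorm on $V$. Then*
$$\tilde M_k\bar s^{k+1}=r^k+o(e_k),\tag{4.2}$$
$$\bar M_k\bar s^{k+1}=-E_k(M_k-M_{k+1})\bar s^{k+1}+o(e_k+e_{k+1}),\tag{4.3}$$
$$|r^{k+1}-r^k|_*\le3L(e_k+e_{k+1})\big(|m^k|_*+|d^k|_*\big).\tag{4.4}$$

*Proof.* Assumption 3.1 and (3.3) give $M_k\bar s^k=u^k-\bar u+o(e_k)$ and $H(q^k)=\bar M_k\bar s^k+o(e_k)$. We have $\tilde M_k=\bar M_k+E_kM_k$, and $(E_k)$ is bounded by Lemma 4.1. Hence
$$\tilde M_k\bar s^{k+1}=\tilde M_k\bar s^k-H(q^k)=E_kM_k\bar s^k+o(e_k)=r^k+o(e_k),$$
which is (4.2). Since $m^k\to0$, we also have
$$E_kM_{k+1}\bar s^{k+1}=r^k+\|s_u^k\|m^k+o(e_{k+1})=r^k+o(e_k+e_{k+1}).$$
Subtracting this from (4.2) gives (4.3). Finally, (3.2) implies
$$r^{k+1}-r^k=\|s_u^k\|m^k+\sigma_k(\hat s^k,u^{k+1}-\bar u)(d^k-m^k),$$
and (4.4) follows from (3.3). ∎

### 4.2. Results.

We can now prove the dichotomy.

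**Theorem 4.3.** *Let Assumption 3.2 hold.*

*1) If (a) holds, then either $(q^k)$ converges q-superlinearly, or $e_k\asymp t_k$ for a flat sequence $(t_k)$. In the second case $\log e_k=o(\sqrt k)$. The first case occurs if and only if (1.1) holds.*

*2) If (b) holds, then $(q^k)$ converges q-superlinearly.*

*Proof.* **Proof of 1):** The sequence $\kappa_k:=\|r^k\|/e_k$ is bounded. By (4.2) and (a) we have $e_{k+1}\le(\tilde C\kappa_k+o(1))e_k$, and in particular $e_{k+1}=O(e_k)$. Applying (4.4) to the norm of $V$ now gives $\|r^{k+1}-r^k\|=o(e_k)$. So there is a null sequence $\varepsilon_k\ge0$ with
$$e_{k+1}\le(\tilde C\kappa_k+\varepsilon_k)e_k,\qquad\|r^{k+1}\|\ge(\kappa_k-\varepsilon_k)e_k.\tag{4.5}$$
If $\kappa_k\to0$, the convergence is q-superlinear.

Otherwise, choose $0<\kappa<\min\{\limsup_k\kappa_k,\,1/(4\tilde C)\}$. For large $k$ we have $\varepsilon_k\le\min\{\kappa/2,\tilde C\kappa\}$. If such a $k$ satisfies $\kappa_k\ge\kappa$, then (4.5) gives
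$$\kappa_{k+1}\ge\frac{\kappa_k/2}{2\tilde C\kappa_k}>\kappa.$$
By induction, $\kappa_k\ge\kappa$ for all large $k$. For these $k$, Lemma 4.1 and (3.3) show that $r^k/e_k$ lies in the compact set
$$\mathcal K_0:=\{v\in L\mathcal K:\ \|v\|\ge\kappa\}.$$
The open sets $\{v:|\langle l,v\rangle|>\kappa/2\}$ with $\|l\|=1$ cover $\mathcal K_0$. Hence there are functionals $l_1,\dots,l_N$ of norm one such that $|v|_*:=\max_i|\langle l_i,v\rangle|\ge\kappa/2$ on $\mathcal K_0$.

Put $t_k:=|r^k|_*$ for large $k$ and $t_k:=1$ for the remaining $k$. Then $t_k\asymp e_k$. From (4.4) and $e_{k+1}=O(e_k)$ we obtain, for large $k$,
$$\Big|\frac{t_{k+1}}{t_k}-1\Big|\le C\Big(\sum_{i=1}^N|\langle l_i,m^k\rangle|+\|d^k\|\Big).$$
The right-hand side is square summable by Lemma 4.1 and (3.3). Thus $(t_k)$ is flat, and Lemma 2.2 shows that $\log e_k=o(\sqrt k)$ and that (1.1) fails. On the other hand, q-superlinear convergence implies $(\log e_k)/k\to-\infty$ and hence (1.1).

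**Proof of 2):** By (4.3) and (b) there is $c<1$ with $e_{k+1}\le ce_{k+1}+o(e_k+e_{k+1})$. Hence $e_{k+1}=o(e_k)$. ∎

**Remark 4.4.** If $\partial H$ is uniformly invertible as in (b) and $M_{k+1}-M_k\to0$, then (3.1) holds. At a regular root, slow runs are therefore caused by the nonsmoothness of the inner mapping $G$.

## 5. Sharpness.

In this section $Q=U=V=\mathbb R^n$, $\bar q=0$, $\sigma_k\equiv1$, and
$$F(u)=(A-I)u,\qquad G=\operatorname{prox}_\varphi,\qquad\hat G=\mathrm{id},\tag{5.1}$$
where $A$ is symmetric positive definite and $\varphi$ is proper, lower semicontinuous and convex. Generalized derivatives are Clarke Jacobians [2]. Thus $H$ is the normal map for minimizing $\frac12u^TAu+\varphi(u)$. The choice $G=\Pi$ corresponds to the constraint $u\ge0$. It satisfies Assumption 3.1 because $\Pi(q)=Mq$ for all $M\in\partial\Pi(q)$. For (5.1) we have
$$\tilde M_k=I+(A-I+E_k)M_k,\qquad E_{k+1}=E_k\big(I-\hat s^k(\hat s^k)^T\big).\tag{5.2}$$
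We write $p:=(0,0,1)^T$.

### 5.1. Prescribed error sequences.

We first take $A=I$. Then $H=\mathrm{id}$ and $\partial H\equiv\{I\}$, so the semismooth Newton method finds the root in one step.

**Theorem 5.1.** *Let $(t_k)$ be a null sequence of pairwise distinct positive numbers that is decreasing or flat. Consider (5.1) with $n=6$ and $A=I$.*

*1) There is a separable $\varphi$ such that Assumption 3.1 holds and there is a run with $e_k=t_k$ for all $k$. The mapping $G$ is $C^\infty$ near every iterate, so the run is determined by $(q^0,B_0)$.*

*2) If $\inf_kt_{k+1}/t_k>0$, then there is also a run with $e_k=t_k$ for $G=\Pi$, with suitable $M_k\in\partial\Pi(q^k)$.*

*Both runs satisfy (a) if $(t_k)$ is flat.*

*Proof.* We treat both parts together, with the data
$$w:=\tfrac1{\sqrt3}(1,1,1)^T,\ \ \Lambda:=I\quad\text{for 1)},\qquad w:=\tfrac1{\sqrt2}(1,1,0)^T,\ \ \Lambda:=\operatorname{diag}(1,1,\tfrac12)\quad\text{for 2)}.$$
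Let $h:=(\frac14,\frac12,1)^T$ and $\mu:=w^Th$. In both cases $\Lambda w=w$, $\mu w_3<1$, and $\{w,\Lambda h,p\}$ is a basis of $\mathbb R^3$. Define $J_k:\mathbb R^3\to\mathbb R^6$ by $J_kx:=(x,0)$ for even $k$ and $J_kx:=(0,x)$ for odd $k$. Put
$$z_k:=J_kw-J_{k+1}h,\qquad v:=z_0+z_1,\qquad\tau_k:=t_k/\|z_0\|,\qquad q^k:=\tau_kz_k.$$
Then $z_0,z_1$ are linearly independent, $\|q^k\|=t_k$, and $u^k:=\Pi(q^k)=\tau_kJ_kw$.

**Step 1: Scalar sequences.** Let $\rho_k:=t_{k+1}/t_k$, $\phi_k:=\arctan\rho_k$ and $\phi_{-1}:=\pi/4$. For $R_0\in(0,1)$ define
$$R_{k+1}:=R_k\sin(\phi_k+\phi_{k-1}),\qquad x_k:=R_k\cos\phi_{k-1}\in(0,R_0].$$
If $(t_k)$ is flat, then $\rho_k\to1$ and $(\phi_k-\pi/4)\in\ell^2$, so $x_k\to x_\infty>0$. Otherwise $(t_k)$ is decreasing, and $\pi/2-\phi_k-\phi_{k-1}\ge(1-\rho_k)/2$ is not square summable, so $x_k\to x_\infty=0$. Put
$$c:=(1+\mu)x_\infty,\qquad\alpha_k:=\frac{(1+\mu\rho_k)x_k-c\rho_k}{\rho_k+w_3},\qquad\delta_k:=\frac{\alpha_k}{1-w_3x_k}.$$
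The sequence $(\rho_k)$ is bounded and $\inf_k(\rho_k+w_3)>0$. In both cases it follows that $\delta_k\to0$ and $\sup_k|\delta_k|=O(R_0)$. We fix $R_0$ so that $|\delta_k|\le\frac12$ for all $k$. The definition of $\alpha_k$ gives
$$\Delta_k:=c-\mu x_k+\alpha_k=\frac{(1-\mu w_3)x_k+w_3c}{\rho_k+w_3}>0,\qquad x_k-w_3\alpha_k=\rho_k\Delta_k.\tag{5.3}$$

**Step 2: The matrices.** Define $Z\in\mathbb R^{6\times6}$ by
$$ZJ_kw=0,\qquad ZJ_k\Lambda h=z_{k+1}-cv,\qquad ZJ_kp=-v\qquad(k=0,1),$$
and put
$$E_k:=Z+R_k\,v\,(\cos\phi_{k-1}J_kw+\sin\phi_{k-1}J_{k+1}w)^T,\qquad M_k:=J_k(\Lambda+\delta_kpp^T)J_k^T.$$
We have $\hat s^k=\sin\phi_kJ_{k+1}w-\cos\phi_kJ_kw$ and $Z\hat s^k=0$. By Lemma 2.3, the $E_k$ satisfy the update rule (5.2). Furthermore,
$$M_kz_k=J_k(w+\delta_kw_3p),\qquad M_kz_{k+1}=-J_k(\Lambda h+\delta_kp),$$
$$E_kJ_kw=x_kv,\qquad E_kJ_k\Lambda h=z_{k+1}+(\mu x_k-c)v,\qquad\delta_kE_kJ_kp=-\alpha_kv.$$
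With (5.3), these identities show that $\tilde M_k=I+E_kM_k$ satisfies
$$\tilde M_kz_k=z_k+\rho_k\Delta_kv,\qquad\tilde M_kz_{k+1}=\Delta_kv.\tag{5.4}$$
Hence $\tilde M_k(q^{k+1}-q^k)=-q^k=-H(q^k)$, as required in Line 3.

The range of $\tilde M_k-I$ lies in $\operatorname{span}\{z_0,z_1\}$, so $\det\tilde M_k$ is the determinant of the restriction to this plane. By (5.4) and $v=z_k+z_{k+1}$, it equals $\Delta_k>0$. If $(t_k)$ is flat, then $\Delta_k\to x_\infty>0$. Since $(\tilde M_k)$ is bounded, (a) follows.

**Step 3: The mapping $G$.** In part 2) we have $M_k\in\partial\Pi(q^k)$, because the only zero component of $q^k$ receives the slope $\frac12+\delta_k\in[0,1]$. This proves 2) with $B_0:=E_0$.

For part 1), choose $\Psi\in C_c^\infty(-1,1)$ with $\Psi(0)=0$, $\Psi'(0)=1$ and $|\Psi'|\le1$. The points $w_3\tau_k$ are distinct and tend to zero. They are thus the centers of disjoint intervals with radii $0<\ell_k\le w_3\tau_k/2$. Put
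$$g(t):=\max\{t,0\}+\sum_k\delta_k\ell_k\Psi\big((t-w_3\tau_k)/\ell_k\big).$$
This function is continuous, and it is $C^\infty$ away from zero. On $(0,\infty)$ it satisfies $\frac12\le g'\le\frac32$, and $g'(t)\to1$ as $t\downarrow0$. Hence $g(t)-g'(t)t=o(t)$.

Let $G_0$ apply $g$ to components 3 and 6 and $\max\{\cdot,0\}$ to the others. Then $G_0$ is Lipschitz, semismooth at zero and smooth near $q^k$, with $G_0(q^k)=u^k$ and $G_0'(q^k)=M_k$. Replacing $(G_0,E_k)$ by $(G,B_k):=(G_0/2,\,2E_k)$ changes neither $\hat s^k$ nor $\tilde M_k$. The components of $G$ are nondecreasing and nonexpansive functions of one variable. Every such function is the proximal mapping of a proper lower semicontinuous convex function [3, Proposition 2.4]. This proves 1). ∎

Together, Theorems 4.3 and 5.1 identify the rates that can replace q-linear convergence.

**Corollary 5.2.** *Let $(\omega_k)\subset[0,\infty)$ be nondecreasing with $\omega_k/\log k\to\infty$. The following are equivalent.*

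*1) Under Assumption 3.1, every run that has compact $E_0$ and satisfies (a) and $e_k=O(\exp(-\omega_k))$ converges q-superlinearly.*

*2) Statement 1) holds for the single problem (5.1) with $n=6$, $A=I$, $G=\Pi$ and $\sigma_k\equiv1$.*

*3) $\sum_k(\omega_k/k)^2=\infty$.*

*Proof.* A run as in 1) satisfies Assumption 3.2 and $|\log e_k|\ge\omega_k/2$ for large $k$. So 3) implies 1) by Theorem 4.3, and 1) clearly implies 2). If 3) fails, apply Theorem 5.1 2) to the sequence from Lemma 2.2 2). The resulting run has $e_{k+1}/e_k\to1$, so 2) fails. ∎

For example, the bound $e_k=O(\exp(-\sqrt k/(\log k)^s))$ suffices exactly when $s\le\frac12$. We next show that (a) and (b) cannot both be omitted.

**Corollary 5.3.** *Consider (5.1) with $n=6$ and $A=I$, so that $\bar C=1$ is admissible in (b).*

*1) For $G=\Pi$ and every $\beta\in(0,1)$ there is a run with $e_k=\beta^k$ for which the quotient in (3.1) tends to $1/\bar C$. Hence "$<$" in (3.1) cannot be replaced by "$\le$".*

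*2) For every positive sequence $(\varepsilon_k)$ there are a mapping $G$ satisfying Assumption 3.1 and a run with $e_k\le\varepsilon_k$ that converges q-linearly, but not q-superlinearly.*

*Proof.* For 1), use Theorem 5.1 2) and then (4.3) with $\bar M_k=I$. For 2), use Theorem 5.1 1) with a positive sequence such that $t_k\le\varepsilon_k$ and $t_{k+1}\le t_k/2$ for all $k$, and $t_{k+1}=t_k/2$ for even $k$. ∎

### 5.2. Polynomial convergence on open sets.

In Theorem 5.1, either $G$ or the selection of $M_k$ is adapted to $(t_k)$, and the starting values are special. None of this is needed for the slow alternative to occur. In the next theorem all elements of $\partial H$ are diagonal matrices with diagonal entries in $[\frac13,1]$.

**Theorem 5.4.** *Consider (5.1) with $n=3$, $A=\operatorname{diag}(1,\frac13,\frac12)$ and $G=\Pi$. For every nonempty open interval $\Gamma\subset(0,\infty)$ there is a nonempty open set $\mathcal O\subset\mathbb R^3\times\mathbb R^{3\times3}$, invariant under $(q,B)\mapsto(tq,B)$ for $t>0$, with the following property. Every $(q^0,B_0)\in\mathcal O$ generates a run in which no iterate has a zero component, (a) holds, and $e_k\asymp(k+1)^{-\gamma}$ for some $\gamma\in\Gamma$.*

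*Proof.* We say that $q$ has *type 0* if its signs are $(+,+,-)$ and *type 1* if they are $(-,-,+)$. The corresponding derivatives of $\Pi$ are $D_0:=I-pp^T$ and $D_1:=pp^T$. Since $u^k=M_kq^k$, Line 3 reads
$$\tilde M_kq^{k+1}=E_ku^k.\tag{5.5}$$
Choose $\rho>1$ such that $S:=\rho/(1+\rho^2)$ satisfies $(1-2S-5S^2)/(3S^2)\in\Gamma$. This is possible because the quotient takes every positive value for $S\in(0,\frac12)$. In particular, $\lambda:=2S+5S^2<1$.

**Step 1: Coordinates.** A *state* is a tuple $X=(R,\psi,P)$ with $R,\psi\in\mathbb R$ and $P=(Z,v,n,w)\in\mathbb R^{3\times3}\times(\mathbb R^3)^3$. We work near the state $X^*$ given by
$$R^*=\frac{\sqrt{1+\rho^2}}{2+\rho},\qquad\psi^*=\operatorname{arccot}\rho,\qquad Z^*=0,$$
$$w^*=\frac{(1,1,0)^T}{\sqrt2},\qquad v^*=w^*-p,\qquad n^*=\frac{3+3\rho}{2+\rho}\,\frac{(1,-1,0)^T}{\sqrt2}.$$
A pair $(q,E)$ is *represented* by $X$ iff $q$ has type 0, $w=\Pi(q)/\|\Pi(q)\|$, and
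$$E=Z+va^T,\qquad a=R(\cos\psi\,w+\sin\psi\,p)+n,$$
$$Zw=Zp=0,\qquad n\perp w,p,\qquad Z^Tw^*=0,\qquad v^Tw^*=1.$$
In this case $a=E^Tw^*$ and $v=Ew/(a^Tw)$, and $(R,\psi)$ are the polar coordinates of $(a^Tw,a^Tp)$. So $X$ depends smoothly on $(w,E)$. Conversely, let $q$ have type 0, let $(w,E)$ be close to its value at $X^*$, and let $Ep$ be parallel to $Ew$. Then these formulas define a representation of $(q,E)$.

For $P$ near $P^*$ and $i\in\{0,1\}$, put $N_i:=I+(A-I+Z)D_i$ and $\zeta_i:=\xi_iN_i^{-1}v$. Here the scalar $\xi_i$ is chosen so that $\zeta_i$ has type $1-i$ and $\|\Pi(\zeta_i)\|=1$. These are smooth functions of $(Z,v)$, because at $P^*$
$$\zeta_0=p-A^{-1}w^*,\quad\xi_0=-1,\qquad\zeta_1=w^*-2p,\quad\xi_1=1.$$
Define $w^+:=\Pi(\zeta_1)$, $\varepsilon:=\|w^+-w\|$, and
$$c_0:=\xi_0+n^T\zeta_0,\qquad c_1:=\xi_1,\qquad\mu_0:=-w^T\zeta_0,\qquad\mu_1:=-p^T\zeta_1,$$
$$f_i(R,\psi,P):=\operatorname{arccot}\Big(\frac{c_i}{R\cos\psi}-\mu_i\Big).$$
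At $P^*$ we have $\varepsilon=0$, $c_0=(1+2\rho)/(2+\rho)$, $c_1=1$ and $\mu_0=\mu_1=2$. With $\phi^*:=\pi/2-\psi^*$ this gives
$$f_0(R^*,\psi^*,P^*)=\phi^*,\qquad f_1(R^*,\phi^*,P^*)=\psi^*.\tag{5.6}$$

**Step 2: Two iterations.** All $O$-terms below are uniform near $X^*$. Let $(q^k,E_k)$ be represented by $X$, let $\tau:=\|u^k\|$, and put
$$\phi:=f_0(R,\psi,P),\qquad R':=R\sin(\phi+\psi),\qquad\psi^+:=f_1(R',\phi,P).$$
We have $\tilde M_k=N_0+va^TD_0$ and $D_0a=R\cos\psi\,w+n$. Hence
$$\tilde M_k\zeta_0=R\cos\psi\cot\phi\;v,\qquad\det\tilde M_k=\xi_0^{-1}R\cos\psi\cot\phi\,\det N_0.$$
Thus $\tilde M_k^{-1}$ exists and is uniformly bounded. Since $E_ku^k=\tau R\cos\psi\,v$, (5.5) gives $q^{k+1}=\tau\tan\phi\,\zeta_0$ and $u^{k+1}=\tau\tan\phi\,p$. By Lemma 2.3,
$$E_{k+1}=Z+v(a')^T,\qquad a':=R'(\cos\phi\,p+\sin\phi\,w)+n.$$
The same computation with $D_1a'=R'\cos\phi\,p$ shows that $\tilde M_{k+1}^{-1}$ is uniformly bounded and that
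$$q^{k+2}=\tau\tan\phi\tan\psi^+\,\zeta_1.\tag{5.7}$$
The next normalized step is $s:=\sin\psi^+w^+-\cos\psi^+p$, and
$$E_{k+2}=Z(I-ss^T)+v(a^+)^T,\qquad a^+:=(I-ss^T)a'=E_{k+2}^Tw^*.$$
Since $E_{k+2}s=0$, the pair $(q^{k+2},E_{k+2})$ is represented by a state $X^+$. Its angle is $\psi^+$ because $a^+\perp s$.

Replacing $w^+$ by $w$ changes $s$ by at most $\varepsilon$, so Lemma 2.3 gives
$$a^+=R'\sin(\phi+\psi^+)(\cos\psi^+w+\sin\psi^+p)+n+O(\varepsilon).$$
Moreover, $\|Zw^+\|$ and $\|Zs\|$ are at most $\|Z\|\varepsilon$. The formulas of Step 1 therefore give $(Z^+,v^+)=(Z,v)+O(\|Z\|\varepsilon)$. As $\varepsilon^+=\|\Pi(\zeta_1(Z^+,v^+))-\Pi(\zeta_1(Z,v))\|$, we arrive at
$$R^+=R'\sin(\phi+\psi^+)+O(\varepsilon),\qquad P^+=P+O(\varepsilon),\qquad\varepsilon^+=O(\|Z\|\varepsilon).\tag{5.8}$$

**Step 3: The angles for frozen $(R,P)$.** Put $T(X):=f_1(R,f_0(X),P)$. At the two points in (5.6), differentiation gives
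$$\partial_\psi f_0=-S(2+\tfrac1\rho),\quad R\,\partial_Rf_0=S(1+2\rho),\qquad\partial_\psi f_1=-S(2+\rho),\quad R\,\partial_Rf_1=S(1+\tfrac2\rho).$$
Since $\rho+1/\rho=1/S$, we obtain $\partial_\psi T(X^*)=\lambda\in(0,1)$. By the implicit function theorem, $T(R,\cdot,P)$ has a smooth fixed point $\bar\psi(R,P)$ near $\psi^*$. Define
$$\bar\phi:=f_0(R,\bar\psi,P),\qquad\chi:=\tfrac\pi2-\bar\phi-\bar\psi,\qquad b:=R\,\partial_R\chi,\qquad\nu:=|\psi-\bar\psi|.$$
At $X^*$ we have $\chi=0$ and
$$(1-\lambda)R\,\partial_R\bar\phi=S(1+2\rho)-\lambda/\rho,\qquad(1-\lambda)R\,\partial_R\bar\psi=S(1+2/\rho)-\lambda\rho.$$
The right-hand sides add up to $2S+2-\lambda/S=-3S$. Hence the value of $b$ at $X^*$ is $b^*=3S/(1-\lambda)>0$. The function
$$\gamma:=1/(b\sin\bar\psi\cos\bar\psi)$$
takes the value $(1-\lambda)/(3S^2)\in\Gamma$ at $X^*$.

Fix $\lambda'\in(\lambda,1)$. Choose a closed ball $\mathcal B$ of radius $2\varrho$ around $X^*$ on which the preceding statements apply and
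$$|T-\bar\psi|\le\lambda'\nu,\qquad b\ge b^*/2,\qquad\gamma\in\Gamma,\qquad\varepsilon^+\le\varepsilon/2.$$
The last inequality can be achieved by (5.8), since $Z^*=0$.

**Step 4: A trapping region.** Let $X\in\mathcal B$ represent $(q^k,E_k)$, and suppose first that $\nu\le\chi\le1$ and $\varepsilon\le\chi^3$. We obtain successively $R'=R+O(\chi^2)$, $\psi^+=T(X)+O(\chi^2)$ and $R^+=R+O(\chi^2)$. Thus there is $C_1>0$ with
$$\nu^+\le\lambda'\nu+C_1\chi^2.$$
Put $C_2:=2C_1/(1-\lambda')$. For a small number $\bar\chi\le\min\{1,1/C_2\}$, call $X$ *trapped* iff
$$0<\chi<\bar\chi,\qquad\nu<C_2\chi^2,\qquad\varepsilon<\chi^3.$$
If $X$ is trapped, then $\phi+\psi$ and $\phi+\psi^+$ both equal $\pi/2-\chi+O(\chi^2)$. By (5.8), $R^+=R(1-\chi^2)+O(\chi^3)$. Therefore
$$\chi^+=\chi-b\chi^2+O(\chi^3),\qquad X^+=X+O(\chi^2),\tag{5.9}$$
with constants independent of $\bar\chi$. We also have $\nu^+\le\frac{1+\lambda'}2C_2\chi^2$ and $\varepsilon^+\le\chi^3/2$. Since $\chi^+/\chi=1+O(\bar\chi)$, for small $\bar\chi$ the state $X^+$ is trapped and
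$$\chi^+\le\chi-b^*\chi^2/4,\qquad\|X^+-X\|\le C_3(\chi-\chi^+).\tag{5.10}$$
We also require $C_3\bar\chi\le\varrho$. The second inequality in (5.10) telescopes. Hence, if $X$ is trapped and $\|X-X^*\|<\varrho$, then all subsequent states exist, are trapped and lie in $\mathcal B$. By Step 2 the iterates alternate between the two types and (a) holds.

**Step 5: The open set.** Let $\mathcal O$ consist of all $(q^0,B_0)$ with the following properties: $\tilde M_0$ and $\tilde M_1$ are invertible, $q^0,q^1,q^2$ have types $0,1,0$, and $(q^2,E_2)$ is represented by a trapped state with $\|X-X^*\|<\varrho$.

The secant equation $E_2(u^2-u^1)=0$ automatically makes $E_2p$ parallel to $E_2w$. By Step 1 the representation therefore persists, and varies continuously, under perturbations of $(q^0,B_0)$. All other requirements are open conditions, so $\mathcal O$ is open. It is invariant under positive scaling of $q^0$ by (5.2) and (5.5).

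If $R$ is slightly larger than $R^*$, then the state $(R,\bar\psi(R,P^*),P^*)$ has $\nu=\varepsilon=0$ and small $\chi>0$. It represents a pair $(q^0,E_0)$ with $q^0=v^*$, and by Step 4 the corresponding $(q^0,B_0)$ lies in $\mathcal O$. Hence $\mathcal O\ne\emptyset$.

**Step 6: The rate.** Start in $\mathcal O$ and let $X_j$ represent $(q^{2j},E_{2j})$ for $j\ge1$. By (5.10), $\chi_j=O(1/j)$ and $X_j=X_\infty+O(1/j)$ for some $X_\infty\in\mathcal B$ with $\chi_\infty=\nu_\infty=0$. Then (5.9) gives $1/\chi_{j+1}-1/\chi_j=b_\infty+O(1/j)$, whence
$$\chi_j=\frac1{b_\infty j}+O\Big(\frac{\log j}{j^2}\Big).$$
From (5.7) we deduce
$$\frac{\|u^{2j+2}\|}{\|u^{2j}\|}=1-\frac{\cos(\phi_j+\psi_j^+)}{\cos\phi_j\cos\psi_j^+}=1-\frac{\gamma_\infty}{j}+O\Big(\frac{\log j}{j^2}\Big).$$
Thus $\|u^{2j}\|\asymp j^{-\gamma_\infty}$ with $\gamma_\infty\in\Gamma$. By Step 2, both $e_{2j+1}$ and $e_{2j+2}$ are of exact order $\|u^{2j}\|$. ∎

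**Remark 5.5.** The set $\mathcal O$ contains starting points arbitrarily close to the root, and for $\Gamma\subset(1,\infty)$ the errors are summable. This is consistent with the local result [12, Theorem 4.17], which requires $\|E_0\|$ to be small.

## 6. Conclusion and outlook.

Under Assumption 3.2 and with bounded inverses, the hybrid method either converges q-superlinearly or has errors comparable to a flat sequence. Every flat null sequence with distinct terms occurs, which yields the exact threshold of Corollary 5.2. Hence a globalization that keeps the inverses bounded, and eventually takes the full steps of Algorithm 1 with compact operator error, only has to guarantee the rate $\exp(-c\sqrt{k/\log k})$ for some $c>0$. Summable errors are not enough, even for strongly convex quadratic programs.

For quadratic programs, our runs near the threshold use the freedom to select $M_k$ at kinks. For runs that avoid all kinks we have constructed polynomial rates only. We leave open whether such runs can approach the threshold on a finite-dimensional quadratic program.
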